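# The Limits of No-regret Exploration in Generalized Linear Contextual MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic contextual MDPs whose transitions depend on a $d$-dimensional context through a link with condition number $\kappa$. For this model, Modi and Tewari proved a regret upper bound of $\tilde O(\kappa dSH^2\sqrt{AK})$ and a lower bound of $\Omega(H\sqrt{dSAK})$. We show that the upper bound can be improved by $\sqrt H$ and, in general, by no more. With adaptive contexts and sufficiently many actions, the minimax regret is $\tilde\Theta(\kappa dS\sqrt{AH^3K})$. For every $A\ge2$, the minimax number of $\epsilon$-suboptimal episodes for deterministic policies is $\tilde\Theta(\kappa^2d^2S^2AH^3/\epsilon^2)$. If stochastic policies are allowed, near-optimal regret and a near-optimal mistake bound can be incompatible. All three lower bounds use a quadratic link with a hinge.

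## 1 INTRODUCTION

In personalized applications of reinforcement learning, such as treating a stream of patients, each episode comes with features of an individual, and experience must be pooled across individuals. Modi and Tewari (2020) model this by a contextual MDP with generalized linear transitions (GLM-CMDP). Their optimistic algorithm uses Hoeffding-type $\ell_1$ confidence sets for the next-state distributions.

Their upper and lower bounds differ by a factor of $\kappa H\sqrt{dS}$. They identify two tools that close similar gaps elsewhere: Bernstein bonuses save $\sqrt{HS}$ in tabular MDPs, and sample splitting saves $\sqrt d$ in linear bandits. They also ask whether near-optimal regret and mistake bounds can be obtained together.

We show that, for the model as a whole, it is mainly the lower bound that has to move. Write

$$\Lambda=\kappa^2d^2S^2AH^3 .$$

Our lower bounds assume that $\kappa\ge2$, that $S$ exceeds a constant, and that $d$ and $H$ are at least logarithmic in the other parameters. The contributions are:

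- **Regret.** For $A\ge\kappa^2d^2H$, every algorithm has regret $\tilde\Omega(\sqrt{\Lambda K})$ against adaptive contexts. With contexts fixed in advance, the bound loses only $\sqrt d$.
- **Mistakes.** For every $A\ge2$, an algorithm that plays deterministic policies has $\tilde\Omega(\Lambda/\epsilon^2)$ episodes that are $\epsilon$-suboptimal.
- **Matching upper bounds.** One algorithm with $\ell_1$ bonuses attains both rates. Its mistake bound does not grow with $K$.
- **A trade-off.** For stochastic policies, we give a family in which $\tilde O(\sqrt K)$ regret and $\mathrm{polylog}(K)$ mistakes are each attainable, but the product of the two guarantees must be $\Omega(K)$.

## 2 SETTING AND NOTATION

There are $S$ states, $A$ actions, a horizon $H$ and a fixed start state $s_0$. Rewards lie in $[0,1]$. In episode $k$, the learner sees a context $x_k\in\mathcal X\subseteq\{x\in\mathbb R^d:0<\|x\|\le1\}$, chooses a Markov policy $\pi_k$ and observes a trajectory. Let $v_k^\pi$ and $v_k^*$ be the value of $\pi$ and the optimal value in that episode. Define

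$$\Delta_k=v_k^*-v_k^{\pi_k},\qquad R(K)=\sum_{k\le K}\Delta_k,\qquad M_\epsilon(K)=\#\{k\le K:\Delta_k\ge\epsilon\}.$$

A learner *plays deterministic policies* if each $\pi_k$ is deterministic, although it may be selected at random. Both algorithms of Modi and Tewari are of this kind.

An *oblivious* adversary fixes the context sequence in advance and reveals it one episode at a time. An *adaptive* adversary may choose $x_k$ using the true parameters, the past and private randomness. An *instance* is a CMDP together with an adversary.

**Additional notation.** We write $\|W\|_Z^2=\mathrm{Tr}(WZW^\top)$ and $y_+=\max(y,0)$. The letters $c$ and $C$ denote small and large positive absolute constants, which may change between occurrences.

### 2.1 THE GENERALIZED LINEAR MODEL

For a known link $\Phi:\mathbb R^S\to\mathbb R$, transitions and mean rewards are

$$P_x(\cdot|s,a)=\nabla\Phi(W_{sa}x),\qquad r_x(s,a)=w_{sa}^\top x .$$

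These must be valid probabilities and mean rewards for all $x\in\mathcal X$.

**Assumption 2.1.** The link is $\alpha$-strongly convex and $\beta$-smooth. We set $\kappa=\beta/\alpha$.

**Assumption 2.2.** For a known $B\ge1$, all pairs satisfy $\alpha\|W_{sa}\|_F\le B$ and $\|w_{sa}\|\le B$.

**Example 2.3 (Hinged quadratic link).** Let $e_1,\dots,e_n,u\in\mathbb R^S$ be orthonormal, and let $\Pi$ project onto the span of the $e_i$. Let $\mathcal C=\{z:\langle e_i+u,z\rangle\le0\text{ for all }i\}$. For $\kappa\ge2$ and $\alpha=2/\kappa$, put

$$\Phi(z)=\tfrac\alpha2\|\Pi z\|^2+\tfrac12\|z-\Pi z\|^2+\tfrac12\,\mathrm{dist}(z,\mathcal C)^2 .$$

The last term is convex, and its gradient $z-\mathrm{proj}_{\mathcal C}(z)$ is 1-Lipschitz. So Assumption 2.1 holds with $\beta=2$.

Suppose that $\bar P$ is orthogonal to $e_1,\dots,e_n,u$ and that $\tau\ge0$. The point $\bar P+\zeta e_i-\tau u$ can violate only constraint $i$, and its projection onto that half-space satisfies the other constraints. Hence

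$$\nabla\Phi(\bar P+\zeta e_i-\tau u)=\bar P+(\alpha\zeta+g)e_i+(g-\tau)u,\qquad g=\tfrac12(\zeta-\tau)_+ .\tag{1}$$

In our instances, $e_i$ has two nonzero entries and $u$ has $\Theta(S)$. Below the threshold $\tau$, the parameter $\zeta$ only biases a coin, with slope of order $\alpha$. Above it, $\zeta$ moves probability mass with $\ell_1$ slope of order $\sqrt S$.

## 3 ESTIMATES AND CONFIDENCE SETS

Consider one stream of samples $(x_t,y_t)$. Each $x_t$ is chosen before $y_t$ is drawn, and $y_t$ is one-hot with conditional mean $\nabla\Phi(W^*x_t)$. Define

$$\hat W_t=\arg\min_W\ \sum_{i\le t}\big[\Phi(Wx_i)-y_i^\top Wx_i\big]+\frac{\alpha}{2B^2}\|W\|_F^2,\qquad Z_t=B^{-2}I+\sum_{i\le t}x_ix_i^\top .$$

**Lemma 3.1.** If $\alpha\|W^*\|_F\le B$, then with probability at least $1-\delta$, for all $t$,

$$\alpha\|\hat W_t-W^*\|_{Z_t}\le1+\sqrt{2\log\det(B^2Z_t)+\log(1/\delta)} .$$

The same holds for scalar observations in $[0,1]$, with $\Phi(z)=z^2/2$ and $\alpha=1$.

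The proof is in Appendix A. As in Modi and Tewari's construction, the noise term does not depend on $S$.

## 4 UPPER BOUNDS FOR GLM-CMDP

### 4.1 OPTIMISM WITH LEVELS

We combine the $\ell_1$ bonus of Modi and Tewari with the level sets of He et al. (2021). For each pair $(s,a)$ and level $\ell\ge0$, keep a data set $\mathcal D_{sa,\ell}$, with matrix $Z_{sa,\ell}$ as in Section 3. Set

$$\delta_\ell=\frac{\delta\,2^{-\ell}}{6SA},\qquad\iota_\ell=2\log\big(1+(4^\ell+H)B^2\big),$$

$$\rho_\ell=1+\sqrt{2d\iota_\ell+\log(1/\delta_\ell)},\qquad b_\ell=4\kappa H\sqrt S\,\rho_\ell\,2^{-\ell}.$$

**Algorithm 1.** In episode $k$:

1. For each pair, let $\ell_k(s,a)$ be the least $\ell$ with $\|x_k\|^2_{Z_{sa,\ell}^{-1}}>4^{-\ell}$.
2. If this level is $\ell\ge1$, compute $\hat P=\nabla\Phi(\hat Wx_k)$ and $\hat r=\hat w^\top x_k$ from $\mathcal D_{sa,\ell-1}$. If it is $0$, set both to zero.
3. Starting from $\tilde V_{H+1}=0$, compute
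$$\tilde Q_h(s,a)=\min\{H,\ \hat r+\hat P^\top\tilde V_{h+1}+b_{\ell_k(s,a)}\},\qquad\tilde V_h(s)=\max_a\tilde Q_h(s,a).$$
4. Play the greedy policy. Add each observation at $(s,a)$ to $\mathcal D_{sa,\ell_k(s,a)}$.

**Theorem 4.1.** Against any adaptive adversary, with probability at least $1-\delta$, for all $\epsilon\in(0,H]$,

$$\sum_{k=1}^\infty(\Delta_k-\epsilon/2)_+\le\frac{C\Lambda}{\epsilon}\log^2\frac{2\Lambda B}{\epsilon\delta}.$$

**Corollary 4.2.** On the same event, $M_\epsilon(\infty)=\tilde O(\Lambda/\epsilon^2)$ for all $\epsilon$, and $R(K)=\tilde O(\sqrt{\Lambda K})$ for all $K$.

Indeed, each mistake contributes at least $\epsilon/2$ to the sum. For regret, take $\epsilon=\sqrt{\Lambda/K}$, or use $R(K)\le HK$ if this value exceeds $H$.

#### 4.1.1 Proof of Theorem 4.1

*Size of a level.* Adding $i\le H$ copies of $x_k$ to level $\ell$ increases $\log\det Z$ by at least $\log(1+i4^{-\ell})\ge i/a$, where $a=4^\ell+H$. So a level containing $yd$ samples satisfies

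$$y\le\frac ad\log\det(B^2Z)\le a\log(1+yB^2)\le aB\sqrt y .$$

Thus $y\le a^2B^2$. Substituting back gives, at all times,

$$\log\det(B^2Z_{sa,\ell})\le d\iota_\ell,\qquad|\mathcal D_{sa,\ell}|\le(4^\ell+H)d\iota_\ell .\tag{2}$$

*Failure events.* Apply Lemma 3.1 with $\delta_\ell$ to the transitions and rewards of every pair and level. Let $T_{k,\ell}\in[0,H]$ count the steps of episode $k$ at level $\ell$, and let $\mathbb E_k$ condition on the past and $x_k$. We have $\mathbb E_ke^{-T_{k,\ell}/H}\le e^{-\mathbb E_kT_{k,\ell}/(2H)}$. Ville's inequality and (2) give, with probability at least $1-\delta_\ell$,

$$\sum_k\mathbb E_kT_{k,\ell}\le2SA(4^\ell+H)d\iota_\ell+2H\log(1/\delta_\ell).\tag{3}$$

The total failure probability is at most $\sum_\ell(2SA+1)\delta_\ell\le\delta$.

*Optimism.* A pair at level $\ell\ge1$ has $\|x_k\|_{Z_{sa,\ell-1}^{-1}}\le2^{1-\ell}$. By smoothness and Lemma 3.1,

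$$|\hat r-r|+H\|\hat P-P\|_1\le(1+\kappa H\sqrt S)\rho_{\ell-1}2^{1-\ell}\le b_\ell .$$

At level $0$, the left side is at most $H+1\le b_0$. Each unclipped backup therefore lies between $r+P^\top\tilde V_{h+1}$ and $r+P^\top\tilde V_{h+1}+2b_\ell$. Backward induction gives $\tilde V_h\ge V_h^*$ and

$$\Delta_k\le2\sum_\ell b_\ell\,\mathbb E_kT_{k,\ell}.$$

*Summation.* Let $\iota=\log(2\Lambda B/(\epsilon\delta))$, so that $\rho_\ell\le C\sqrt{d(\ell+\iota)}$. Let $\ell_*$ be the largest level with $b_\ell>\epsilon/(4H)$. Then $\ell_*\le C\iota$ and $2^{\ell_*}\le C\kappa H^2\sqrt{Sd\iota}/\epsilon$. Higher levels contribute at most $\epsilon/2$ to $\Delta_k$. By (3) and $\epsilon\le H$,

$$\sum_k(\Delta_k-\epsilon/2)_+\le C\kappa H\sqrt{Sd\iota}\cdot SAd\iota\,(2^{\ell_*}+H)\le C\Lambda\iota^2/\epsilon .\qquad\blacksquare$$

### 4.2 STOCHASTIC POLICIES

Stochastic policies can exchange the polynomial dependence on $\kappa$ for a higher power of $A$. The next result specializes the approach of Foster et al. (2021) and Levy et al. (2023). Appendix B proves the form needed in Section 6.

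**Proposition 4.3.** For every $K$ and $\nu>0$, some learner satisfies, against every adaptive adversary,

$$\mathbb E\sum_{k\le K}(\Delta_k-\nu)_+\le\Psi/\nu,\qquad\Psi=CdS^3A^2H^5\log(2\kappa BSHK).$$

## 5 LOWER BOUNDS FOR GLM-CMDP

**Assumption 5.1.** For a sufficiently large absolute constant $C_0$,

$$\kappa\ge2,\quad A\ge2,\quad S\ge C_0,\quad H\ge2\log_2S,\quad d\ge C_0\log(\kappa SAH).$$

This assumption holds throughout Sections 5 and 6. All hard instances use Example 2.3 and have known rewards, $\|W_{sa}\|_F\le2$ and $B=2$. Each theorem holds for both kinds of adversary, with

$$\Lambda_*=\frac{\Lambda}{\log\Lambda}\ \text{ (adaptive)},\qquad\Lambda_*=\frac{\Lambda}{d\log\Lambda}\ \text{ (oblivious)}.$$

**Theorem 5.2 (Regret).** For every $K$ and every learner, some instance has

$$\mathbb E R(K)\ge c\min\big\{HK,\ \sqrt{\Lambda_*K},\ SAH\sqrt K\big\}.$$

**Corollary 5.3.** If $A\ge\kappa^2d^2H$, $K\ge\Lambda/H^2$ and $B\ge2$, the minimax regret against adaptive adversaries, for the worst link of condition number $\kappa$, is $\tilde\Theta(\kappa dS\sqrt{AH^3K})$.

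**Theorem 5.4 (Mistakes).** Let $0<\epsilon\le cH$ and $K\ge\Lambda^2/\epsilon^2$. For every learner that plays deterministic policies, some instance has

$$\Pr\big(M_\epsilon(K)\ge c\Lambda_*/\epsilon^2\big)\ge1/3 .$$

The learner may know $K$ and $\epsilon$. Corollary 4.2 matches the adaptive bound up to logarithms.

### 5.1 THE HARD CMDPs

Choose $n=2^D$ with $S/16<n\le S/8$. The state space consists of:

- the start state $s_0$ and three absorbing states $\mathsf{out},\top,\bot$;
- the $n-1$ internal nodes of a complete binary tree;
- $n$ *cells* at the leaves, where cell $i$ consists of two *twins* $i^+,i^-$;
- a set $\mathcal G$ of $n$ good exits and a set $\mathcal B$ of $n$ bad exits.

Any remaining states lead to $\mathsf{out}$. The reward is $1$ at $\top$, $0$ at $\bot$, and $1/2$ elsewhere.

At $s_0$, action 1 leads to $\mathsf{out}$, and every other action *enters* the root. In the tree, action 1 goes left and the others go right. Arrival at a cell is uniform on its twins. Good exits lead to $\top$, and bad exits lead to $\bot$.

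Use Example 2.3 with

$$e_i=(\mathbf 1_{i^+}-\mathbf 1_{i^-})/\sqrt2,\qquad u=(\mathbf 1_{\mathcal G}-\mathbf 1_{\mathcal B})/\sqrt{2n}.$$

Let $m=d-1$. Contexts have the form $x=(1,\xi/\sqrt m)/\sqrt2$ with $\xi\in\{\pm1\}^m$. Every transition vector $P$ described so far is orthogonal to the $e_i$ and to $u$. Thus $\nabla\Phi(P)=P$, and the matrix $\sqrt2\,[P,0]$ realizes it. The constant coordinate also realizes the rewards.

An *arm* is a pair $p=(i,a)$ of a cell and an action, so there are $N=nA$ arms. Arm $p$ has an unknown vector $\theta_p\in\{\pm1\}^m$. Let $\bar P_i$ give mass $(1-1/H)/2$ to each twin of cell $i$ and mass $1/(2nH)$ to each exit. For $0<\epsilon\le H/500$, set

$$\Gamma=\sqrt{n/2}\sum_{h=D+2}^{H-2}(1-1/H)^{h-D-2}(H-h-1),\qquad\tau=\epsilon/\Gamma .$$

Since $H-D-3\ge H/2$ and $(1-1/H)^{H-1}\ge1/e$,

$$\Gamma\ge\sqrt n\,H^2/31,\qquad\tau\le31\epsilon/(\sqrt n\,H^2).\tag{4}$$

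Under action $a$, both twins of cell $i$ use the matrix $\sqrt2\,[\bar P_i-\tau u,\ 14\tau e_i\theta_p^\top/\sqrt m]$, whose Frobenius norm is at most 2. By (1), arm $p$ has transition law $P_{\zeta_p}$, where

$$\zeta_p=14\tau\langle\theta_p,\xi\rangle/m,\qquad P_\zeta=\bar P_i+(\alpha\zeta+g)e_i+(g-\tau)u,\qquad g=\tfrac12(\zeta-\tau)_+ .$$

Call an episode *quiet* if $\zeta_p\le\tau$ for all arms. Call it *active at $p$* if $\zeta_p\ge7\tau$ and every other arm has $\zeta\le\tau$. Let $q_k$ be the probability that $\pi_k$ enters.

**Lemma 5.5.** For $|\zeta|,|\zeta'|\le14\tau$, the vector $P_\zeta$ is a distribution, and

$$\mathrm{KL}(P_\zeta\|P_{\zeta'})\le C\epsilon^2/H^3,\qquad\mathrm{KL}(P_\zeta\|P_0)\le5\alpha^2\zeta^2\ \text{ if }\zeta\le\tau .\tag{5}$$

A quiet episode has $\Delta_k=\epsilon q_k$. If an episode is active at $p$, and $\pi_k$ uses $p$ an expected $n_k$ times, then

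$$\Delta_k\ge2\epsilon(1-q_k),\qquad\Delta_k\ge2\epsilon(1-22n_k/H).\tag{6}$$

*Proof.* The coefficient of $e_i$ has absolute value at most $21\tau$, and that of $u$ lies in $[-\tau,5.5\tau]$. Both vectors have entries summing to zero. By (4), $P_\zeta\ge\bar P_i/2$ entrywise. So $P_\zeta$ is a distribution with mass at least $1/5$ on each twin and $1/(4nH)$ on each exit.

Bounding KL by the $\chi^2$ divergence gives $5(42\tau)^2+4nH(7\tau)^2\le C\epsilon^2/H^3$. When $\zeta\le\tau$, we have $P_\zeta-P_0=\alpha\zeta e_i$, which gives the second bound in (5).

After entering, the learner is in its cell at step $h\ge D+2$ with probability $(1-1/H)^{h-D-2}$, whatever actions it takes. At such a step, a good exit is more likely than a bad exit by $(g-\tau)\sqrt{2n}$. An exit is followed by $H-h-1$ steps at $\top$ or $\bot$. Therefore

$$v^\pi=\frac H2+\sqrt{\frac n2}\ \mathbb E^\pi\sum_{h\le H-2}\mathbf 1\{s_h\text{ is a twin}\}\,(H-h-1)(g_h-\tau),$$

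where $g_h$ belongs to the arm used at step $h$. In a quiet episode this equals $H/2-\epsilon q$, where $q$ is the entry probability.

In an active episode, write $\lambda=g_p-\tau\ge2\tau$. All other arms contribute negatively, so $v^*=H/2+\lambda\Gamma$. Moreover, $v^{\pi_k}-H/2$ is at most $q_k\lambda\Gamma$, and also at most $\lambda\sqrt{n/2}\,Hn_k\le22\lambda\Gamma n_k/H$. Together with $\Delta_k\ge0$, this proves (6). ∎

### 5.2 THE CONTEXT SEQUENCE

Let $U$ be uniform on $\{\pm1\}^m$. We use the following transportation inequality.

**Lemma 5.6 (Marton, 1986).** Every distribution $\mu$ on $\{\pm1\}^m$ has a coupling with $U$ whose expected Hamming distance is at most $\sqrt{m\,\mathrm{KL}(\mu\|U)/2}$.

Draw the $\theta_p$ independently from $U$. Use $J\le\Lambda$ blocks of $L$ episodes, with one vector $\xi_j$ for block $j$. Leftover episodes repeat the last context. A fixed *schedule* declares at most $N/2$ blocks *planted* and the others *blank*. An arm is *fresh* until a block is planted at it.

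At the start of block $j$, draw $p_j$ uniformly from the fresh arms. Let $\mathcal H_j$ contain the learner's random seed and the contexts, trajectories and arms $p_i$ of all earlier blocks. Let $\mu_p$ be the law of $\theta_p$ given $\mathcal H_j$. The vector $\xi_j$ is chosen as follows.

- In a blank block, $\xi_j$ is an independent draw from $U$, and $p_j$ is unused.
- The oblivious adversary plants at $p_j$ by setting $\xi_j=\theta_{p_j}$.
- The adaptive adversary takes the coupling of $\mu_{p_j}$ and $U$ from Lemma 5.6. It draws $\xi_j$ as the second coordinate, conditioned on the first being $\theta_{p_j}$.

In the adaptive case, $\xi_j$ is exactly uniform given $(\mathcal H_j,p_j)$. The context itself therefore reveals nothing about which arm was planted.

Each factor in the likelihood of $\mathcal H_j$ involves at most one $\theta_p$. Hence **the $\theta_p$ are independent given $\mathcal H_j$**.

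It follows that $\langle\theta_p,\xi_j\rangle$ is a sum of $m$ independent signs unless block $j$ is planted at $p$. For blank and oblivious blocks, this is immediate from the prior. Let $\sigma$ be the largest absolute value of these inner products. There are at most $NJ\le\Lambda^2$ of them, so Hoeffding's inequality and Assumption 5.1 give

$$\mathbb E\sigma^2\le Cm\log\Lambda,\qquad\Pr(\sigma>m/14)\le2\Lambda^2e^{-m/392}\le1/\Lambda .\tag{7}$$

When $\sigma\le m/14$, every blank block is quiet.

Say that a learner has *budget $t$* if $\sum_{k\le JL}q_k\le t$ on every run.

**Lemma 5.7 (Information).** For a learner with budget $t$, under any schedule and for every $j$,

$$I_j:=\mathbb E\,\mathrm{KL}(\mu_{p_j}\|U)\le Cd\,t\epsilon^2\log\Lambda/\Lambda .$$

*Proof.* Reveal the history one item at a time, with $p_i$ before $\xi_i$. Track $\Xi=\sum_{p\text{ fresh}}\mathrm{KL}(\mu_p\|U)$, using the current posteriors. It starts at zero, and planting an arm removes a nonnegative term.

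By the factorization of the likelihood, a fresh posterior changes only when a transition from that arm is observed. The expected increase is then the conditional mutual information between $\theta_p$ and the next state. This is at most the conditional expectation of $\mathrm{KL}(P_{\zeta_p}\|P_0)$.

Let $Y_k$ be the maximum of this divergence over the fresh arms in episode $k$. Condition on the parameters and everything up to the choice of $\pi_k$. Then $Y_k$ is fixed, and the expected number of steps in cells is at most $Hq_k$. By (5), every $Y_k$ is at most

$$Y=5\alpha^2(14\tau\sigma/m)^2+C\epsilon^2H^{-3}\,\mathbf 1\{\sigma>m/14\}.$$

Thus $\mathbb E\Xi\le\mathbb E\sum_kHq_kY_k\le Ht\,\mathbb EY$. By (4) and (7),

$$\mathbb EY\le\frac{C\epsilon^2\log\Lambda}{\kappa^2dSH^4}.$$

At least $N/2\ge SA/32$ arms are fresh, so $I_j\le2\,\mathbb E\Xi/N$, which is the claim. ∎

**Lemma 5.8 (One block).** Suppose that the learner has budget $t\le c\Lambda_*/\epsilon^2$. Let $\mathbb P$ and $\mathbb Q$ arise from schedules that agree before block $j$, with block $j$ planted under $\mathbb P$ and blank under $\mathbb Q$. Put $t_j=\mathbb E_{\mathbb Q}\sum_{k\in\text{block }j}q_k$. Then:

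1. Under $\mathbb P$, block $j$ is active at $p_j$ with probability at least $0.99$.
2. The two laws of $\mathcal H_{j+1}$ are within total variation $0.01+C\sqrt{\epsilon^2t_j/(H^2N)}$.

*Proof.* By Lemma 5.7, taking $c$ small makes $I_j/m$ (adaptive case) or $I_j$ (oblivious case) smaller than any prescribed constant.

For the first claim, $\zeta_{p_j}\ge7\tau$ whenever $\xi_j$ and $\theta_{p_j}$ differ in at most $m/4$ coordinates. This always holds in the oblivious case. In the adaptive case, Lemma 5.6 with the Markov and Jensen inequalities bounds the failure probability by $\sqrt{8I_j/m}\le0.005$. By (7), all other arms have $\zeta\le\tau$ except with probability $1/\Lambda\le0.005$.

For the second claim, first modify the oblivious experiment by drawing $\xi_j$ through a maximal coupling of $\mu_{p_j}$ and $U$. By Pinsker's inequality, this changes its law by at most $\sqrt{I_j/2}\le0.01$. The adaptive experiment needs no modification.

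Now condition on $\mathcal H_j$ and $p_j=p$. In both the planted and the blank experiment, $(\xi_j,(\theta_{p'})_{p'\ne p})$ has law $U\otimes\bigotimes_{p'\ne p}\mu_{p'}$. Couple the experiments so that these variables coincide. Their MDPs in block $j$ then differ only at arm $p$.

Let $T_j$ count the uses of $p_j$ in block $j$. By convexity, the chain rule and (5), the divergence $\mathrm{KL}(\mathbb Q\|\mathbb P)$ on $\mathcal H_{j+1}$ is at most $C\epsilon^2H^{-3}\,\mathbb E_{\mathbb Q}T_j$. Under $\mathbb Q$, given $\mathcal H_j$, the arm $p_j$ is independent of the block and uniform on at least $N/2$ arms. Hence

$$\mathbb E_{\mathbb Q}T_j\le2Ht_j/N .\tag{8}$$

Pinsker's inequality completes the proof. ∎

### 5.3 PROOF OF THEOREM 5.2

Set

$$\epsilon=c\min\{H,\sqrt{\Lambda_*/K},SAH/\sqrt K\},\qquad J=\min\{K,N/2\},\qquad L=\lfloor K/J\rfloor,$$

and plant every block. Every learner has budget $K$, so Lemma 5.8 applies.

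Either $L=1$ or $L\le2K/N$. In both cases $\epsilon^2L/(H^2N)\le512c^2$. Since $t_j\le L$, the total variation in Lemma 5.8 is at most $0.02$ for small $c$. As $T_j\le HL$, (8) gives

$$\mathbb E_{\mathbb P}T_j\le HL(2/N+0.02)\le0.03HL .$$

By (6), the expected regret in block $j$ is at least

$$2\epsilon\big(0.99L-22\,\mathbb E_{\mathbb P}T_j/H\big)\ge\epsilon L/2 .$$

Since $JL\ge K/2$, we obtain $\mathbb ER(K)\ge\epsilon K/4$. Some fixed choice of the $\theta_p$ attains this average. In the oblivious case, we may also fix $p_1,\dots,p_J$, and hence the context sequence. ∎

### 5.4 PROOF OF THEOREM 5.4

Let $X$ be the sum of $q_k$ over the quiet episodes among the first $K$.

**Lemma 5.9.** Let $0<\epsilon\le cH$ and $0<t\le c\min\{K,\Lambda_*/\epsilon^2\}$. For every learner, there is an instance on which, with probability at least $1/3$,

$$X>t\qquad\text{or}\qquad M_\epsilon(K)\ge c\min\Big\{K,\frac{SAH^2K}{t\epsilon^2}\Big\}.$$

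*Proof.* Take $J=\lceil C_1t\epsilon^2/(H^2N)\rceil$ for a large constant $C_1$, and $L=\lfloor K/J\rfloor$. For small $c$, we have $J\le\min\{K,\Lambda\}$ and $L\ge K/(2J)$.

Define a stopped learner that copies the given one until a proposed policy would take $\sum q_k$ above $t$, and never enters from then on. It has budget $t$. Let $\mathbb P_0$ be its law when all blocks are blank, and $\mathbb P_j$ its law when only block $j$ is planted. Let $F$ be the event that it does not stop during the $J$ blocks.

Suppose first that $\mathbb P_0(F)\le0.6$. By (7), with probability at least $1/3$, it stops and all blocks are quiet. The two learners have the same run until the stop, so the original learner has $X>t$.

Suppose instead that $\mathbb P_0(F)>0.6$. Let $E_j$ be the event that no stop occurs through block $j$ and that $\sum_{k\in\text{block }j}q_k\le L/4$. At most $4t/L\le J/10$ blocks violate the latter condition. So the average of $\mathbb P_0(E_j)$ over $j$ is at least $0.54$.

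Apply Lemma 5.8 to $\mathbb P_j$ and $\mathbb P_0$. Since $\sum_jt_j\le t$, Jensen's inequality and the choice of $C_1$ make the average total variation at most $0.02$. Thus, for some $j$,

$$\mathbb P_j(E_j\text{ holds and block }j\text{ is active})\ge0.51 .$$

On this event, the two learners agree through block $j$, and at least $L/2$ of its episodes have $q_k\le1/2$. By (6), each of these is a mistake. Hence $M_\epsilon(K)\ge K/(4J)$, which gives the stated bound.

In either case, averaging fixes the parameters and, for the oblivious adversary, the contexts. ∎

To prove Theorem 5.4, take $t=c\Lambda_*/\epsilon^2$. For deterministic policies $q_k\in\{0,1\}$, so Lemma 5.5 gives $M_\epsilon(K)\ge X$. Since $K\ge\Lambda^2/\epsilon^2$, the second alternative in Lemma 5.9 also gives $\Omega(\Lambda_*/\epsilon^2)$ mistakes. ∎

## 6 REGRET VERSUS MISTAKES

A stochastic policy can enter with small probability without making a mistake, but it still incurs regret.

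**Theorem 6.1.** Let $0<\epsilon\le cH$ and $0<\bar R\le c\min\{\epsilon K,\Lambda_*/\epsilon\}$. For every learner, there is an instance on which, with probability at least $1/3$,

$$R(K)>\bar R\qquad\text{or}\qquad M_\epsilon(K)\ge c\min\Big\{K,\frac{SAH^2K}{\epsilon\bar R}\Big\}.$$

*Proof.* Lemma 5.5 gives $R(K)\ge\epsilon X$. Apply Lemma 5.9 with $t=\bar R/\epsilon$. ∎

**Corollary 6.2.** Fix $S,A,H$ as in Assumption 5.1, together with $B=2$ and $\epsilon=cH$. Let $K\to\infty$ with $\kappa=\sqrt K$ and $d=\lceil C_0\log(\kappa SAH)\rceil$. Consider regret and mistake guarantees that hold jointly with probability at least $3/4$ on every instance.

1. For each $a\in[1/2,1]$, some learner has regret $\tilde O(K^a)$ and $\tilde O(K^{1-a})$ mistakes.
2. Any guarantees $\bar R\ge1$ and $\bar M\ge1$ satisfy $\bar R\bar M=\Omega(K)$, even for oblivious contexts.

*Proof.* For the first claim, use Proposition 4.3 with $\nu=\epsilon K^{a-1}/2$. It gives $\mathbb ER(K)\le\nu K+\Psi/\nu$ and $\mathbb EM_\epsilon(K)\le2\Psi/(\nu\epsilon)$, where $\Psi=O(\log^2K)$. Now apply Markov's inequality.

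For the second, Assumption 5.1 implies $d\ge\log\Lambda$, so $\Lambda_*\ge\kappa^2H^2\ge\epsilon^2K$. Theorem 6.1 therefore applies to every $\bar R\le c\epsilon K$. For larger $\bar R$, the claim is immediate. ∎

Thus $\mathrm{polylog}(K)$ mistakes are attainable, while regret $\tilde O(\sqrt K)$ forces $\tilde\Omega(\sqrt K)$ mistakes. For stochastic policies, this answers Modi and Tewari's question about simultaneous guarantees in the negative.

## 7 DISCUSSION

| Result | Regret | Mistakes (deterministic policies) |
|---|---|---|
| Modi and Tewari, upper | $\kappa dSH^2\sqrt{AK}$ | see Section 7.2 |
| Modi and Tewari, lower | $H\sqrt{dSAK}$ | none |
| This work, upper | $\kappa dS\sqrt{AH^3K}$ | $\kappa^2d^2S^2AH^3/\epsilon^2$ |
| This work, lower (adaptive) | $\kappa dS\sqrt{AH^3K}$ | $\kappa^2d^2S^2AH^3/\epsilon^2$ |
| This work, lower (oblivious) | $\kappa S\sqrt{dAH^3K}$ | $\kappa^2dS^2AH^3/\epsilon^2$ |

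*Table 1: Rates for large $K$ and weights of constant norm, omitting logarithms. Our regret lower bounds are shown for $A\ge\kappa^2d^2H$.*

### 7.1 RELATED WORK

**Contextual MDPs.** The closest work is Modi and Tewari (2020), whose model, loss and bonus we use. Foster et al. (2021) and Levy et al. (2023) handle adversarial contexts through online estimation. For stochastic contexts and a finite class $\mathcal P$ of dynamics, Levy et al. (2026) show that unknown dynamics cost $\tilde\Theta(H\sqrt{SAK\log|\mathcal P|})$ in layered MDPs. Their lower bound is a worst case over classes of a given size, and does not determine the rate for links of a given condition number.

**Linear and generalized linear bandits.** Lattimore (2023) shows that adaptive covariates make linear estimation harder. Jin (2026) proves an $\Omega(d^{3/4}\sqrt T)$ regret bound for linear bandits with adaptive menus of size $d$, under the same kind of adversary as ours. Hiding nearly orthogonal directions behind a hinge is the idea of the ReLU lower bounds of Dong et al. (2021) and Li et al. (2022). Our construction uses the hinge to couple a two-state direction to a dense one, and uses a transport coupling to conceal the planted arm.

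**Tabular lower bounds.** The tree with absorbing outcomes follows Domingues et al. (2021). The averaging over arms in Lemma 5.8 follows Auer et al. (2002).

**Mistake bounds.** He et al. (2021) and Wu et al. (2023) use level sets to obtain mistake bounds independent of $K$, and Algorithm 1 borrows that device. Section 6 is a relative of the apple-tasting trade-off of Helmbold et al. (2000).

### 7.2 WHAT REMAINS OF THE GAP

Theorem 5.2 rules out a general saving of $\sqrt{HS}$ from Theorem 4.1 by Bernstein bonuses, already for $\kappa=2$ and oblivious contexts. Against adaptive contexts, it also rules out saving $\sqrt d$.

Some restriction on $A$ in Corollary 5.3 is necessary. Proposition 4.3 gives regret $\tilde O(\sqrt{dS^3A^2H^5K})$, which is below $\sqrt{\Lambda K}$ when $A\ll\kappa^2d/(SH^2)$. We do not determine the minimax regret for small $A$.

Theorem 5.4 also corrects Theorem 4.6 of Modi and Tewari, which states a mistake bound linear in $1/\alpha$. Fix $S,A,H,\epsilon$, and take $d=\Theta(\log\kappa)$ and $K=\lceil\Lambda^2/\epsilon^2\rceil$. The stated bound is then $\kappa\,\mathrm{polylog}(\kappa)$, whereas $\Omega(\kappa^2)$ mistakes are unavoidable. The discrepancy corresponds to the factor $\eta\alpha/2$ in their matrix update, which is omitted in their Appendix C.

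## 8 CONCLUSION AND FUTURE WORK

Up to logarithms and against adaptive contexts, we have determined the minimax mistake bound of GLM-CMDPs for deterministic policies, and their minimax regret when actions are plentiful. These are worst-case results over links, so the quadratic and logit links may admit better rates. Two further questions are not settled here: the regret with few actions, and the remaining factor of $\sqrt d$ for oblivious contexts.

## References

- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Dani, V., Hayes, T., and Kakade, S. (2008). Stochastic linear optimization under bandit feedback. *COLT.*
- Domingues, O., Ménard, P., Kaufmann, E., and Valko, M. (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT.*
- Dong, K., Yang, J., and Ma, T. (2021). Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS.*
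- Foster, D., Kakade, S., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- He, J., Zhou, D., and Gu, Q. (2021). Uniform-PAC bounds for reinforcement learning with linear function approximation. *NeurIPS.*
- Helmbold, D., Littlestone, N., and Long, P. (2000). Apple tasting. *Information and Computation.*
- Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT.*
- Levy, O., Cohen, A., Cassel, A., and Mansour, Y. (2023). Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. *ICML.*
- Levy, O., Rosenberg, A., Cohen, A., and Mansour, Y. (2026). Towards minimax optimal regret bounds for stochastic contextual MDPs. arXiv:2612.39355.
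- Li, G., Kamath, P., Foster, D., and Srebro, N. (2022). Understanding the eluder dimension. *NeurIPS.*
- Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory.*
- Modi, A. and Tewari, A. (2020). No-regret exploration in contextual reinforcement learning. *UAI.* arXiv:1903.06187.
- Wu, Y., He, J., and Gu, Q. (2023). Uniform-PAC guarantees for model-based RL with bounded eluder dimension. arXiv:2305.08350.

## A PROOF OF LEMMA 3.1

Let $\eta_t=y_t-\nabla\Phi(W^*x_t)$, $G_t=\sum_{i\le t}\eta_ix_i^\top$ and $F_t=\|G_t\|^2_{Z_t^{-1}}$. First-order optimality and strong convexity give

$$\alpha\|\hat W_t-W^*\|^2_{Z_t}\le\langle G_t-\alpha B^{-2}W^*,\hat W_t-W^*\rangle\le(\sqrt{F_t}+1)\,\|\hat W_t-W^*\|_{Z_t}.$$

We bound $F_t$ by a recursion in the style of Dani et al. (2008). Put $a_t=G_{t-1}Z_t^{-1}x_t$ and $\lambda_t=\|x_t\|^2_{Z_{t-1}^{-1}}$. The Sherman–Morrison formula yields

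$$F_t=F_{t-1}-(1+\lambda_t)\|a_t\|^2+2\langle\eta_t,a_t\rangle+\|\eta_t\|^2\frac{\lambda_t}{1+\lambda_t}.$$

Since $\|\eta_t\|^2\le2$, the last terms sum to at most $2\sum_{i\le t}\log(1+\lambda_i)=2\log\det(B^2Z_t)$.

Conditionally on the past and $x_t$, the variable $\langle\eta_t,a_t\rangle$ is centered and lies in an interval of length at most $\sqrt2\|a_t\|$. By Hoeffding's lemma,

$$\exp\sum_{i\le t}\big(2\langle\eta_i,a_i\rangle-\|a_i\|^2\big)$$

is a supermartingale. Ville's inequality gives $F_t\le2\log\det(B^2Z_t)+\log(1/\delta)$ for all $t$, with probability at least $1-\delta$. Both noise bounds also hold for scalar observations in $[0,1]$. ∎

## B PROOF OF PROPOSITION 4.3

*Estimation.* Replace each observed reward by a random bit with that mean. Let $\varsigma=1/(KH)$, and take a Frobenius net of the ball of radius $B/\alpha$ at resolution $\varsigma/(\beta S)$. Its log-cardinality is at most $Sd\log(3\kappa BSHK)$.

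A net point $W$ predicts the distribution proportional to $(\nabla\Phi(Wx))_++\varsigma/S$. For the point nearest to $W_{sa}$, this prediction is at least $P_x(\cdot|s,a)/(1+2\varsigma)$ entrywise. Construct predictors for the reward bit in the same way, using a net for $w_{sa}$.

For each $(h,s,a)$, run Bayes mixtures with uniform priors over these predictors. The log-loss of a mixture exceeds that of any component by at most the log-cardinality of the net. Let $\mathrm{kl}_{k,h}$ be the sum of the transition and reward divergences from the truth to the prediction, at the pair visited at step $h$ of episode $k$. Taking expectations,

$$\mathbb E\sum_{k,h}\mathrm{kl}_{k,h}\le CdS^2AH\log(2\kappa BSHK).\tag{9}$$

*Planning.* The predictions define an MDP, with values $\hat v$. Put $\gamma=\nu/(2HSA)$. Play the policy whose occupancy measure $\omega$ in this MDP maximizes $\hat v+\gamma\sum\log\omega_h(s,a)$, where sums run over reachable triples. Let $\omega^*$ be the occupancy measure, in the same MDP, of a truly optimal policy $\pi^*$. First-order optimality gives

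$$\hat v^{\pi^*}-\hat v^{\pi_k}\le\gamma HSA-\gamma\sum\omega^*/\omega .$$

Let $\varphi=|r-\hat r|+H\|P-\hat P\|_1\le3H$. By the simulation lemma, the value errors of $\pi^*$ and $\pi_k$ are at most $\sum\omega^*\varphi$ and $\sum\omega\varphi$. Since $\omega^*\le1$,

$$\omega^*\varphi\le\gamma\frac{\omega^*}{\omega}+\frac{\omega\varphi^2}{4\gamma},\qquad\omega\varphi\le\gamma+\frac{\omega\varphi^2}{4\gamma}.$$

Hence $\Delta_k\le\nu+(HSA/\nu)\sum\omega\varphi^2$.

*Change of measure.* Let $f$ and $\hat f$ be the true and predicted laws of the state-action trajectory. The sum of $\varphi^2$ along a trajectory is at most $9H^3$. We use $\hat f\le2f+2(\sqrt{\hat f}-\sqrt f)^2$, the bound $\sum(\sqrt{\hat f}-\sqrt f)^2\le\mathrm{KL}(f\|\hat f)$, and Pinsker's inequality in the form $\varphi^2\le4H^2\,\mathrm{kl}$. These give

$$\sum\omega\varphi^2\le(8H^2+18H^3)\,\mathbb E_k\sum_h\mathrm{kl}_{k,h}.$$

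Therefore $(\Delta_k-\nu)_+\le(26H^4SA/\nu)\,\mathbb E_k\sum_h\mathrm{kl}_{k,h}$. Summing over $k$ and applying (9) proves the proposition. ∎
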